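\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\hgt}{\mathrm{ht}}
\newcommand{\sd}{\mathbin{\triangle}}
\title{Deterministic one-way reconciliation of sorted sets\\ in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Player $A$ holds a string $s$ of length $u$ over the alphabet $[\sigma]$, with $n$ non-zero entries. Player $C$ holds a string that differs from $s$ in at most $k\le n$ positions, and must recover $s$ with certainty from one message. Each string is given as the list of its non-zero entries. Belazzougui gave a Las Vegas reduction from this problem to error correction on strings of length $\Theta(n)$, and left open whether the sender can be made deterministic. With Reed--Solomon codes, his protocol sends $O(k\log(u\sigma))$ bits and takes $O(n\,\mathrm{polylog}(n)\log(u\sigma))$ time.

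We remove both the randomness and the superlinear time on the word RAM, provided that the lists are sorted by position or that $u\le n^{O(1)}$. We give a deterministic linear-time reduction, and a deterministic error correction scheme that takes linear time for every number of errors. In the resulting protocol both players take $O(n)$ worst-case time, and the message has
\[
O\big(k\,(\log\sigma+\log(u/n)+\min\{\log n,\log^2(n/k)\})\big)
\]
bits. This is always $O(k\log(u\sigma))$. For $n\le u/2$ it is optimal up to a constant factor whenever $k\le(u\sigma)^{1-\Omega(1)}$ or $\log^2(n/k)=O(\log(u\sigma/k))$. For unsorted lists and arbitrary $u$, the same message size is achieved in deterministic $O(n\log\log n)$ time, or by a Las Vegas protocol with expected linear time for $A$ and worst-case linear time for $C$.
\end{abstract}

\section{Introduction}

Consider two players $A$ and $C$ who hold strings $s$ and $t$ of length $u$ over an integer alphabet $[\sigma]$. The string $s$ has $n$ non-zero entries, and the players are promised that $s$ and $t$ differ in at most $k$ positions. Player $A$ sends a single message, from which player $C$ has to compute $s$. We want the message to be short, the players to be fast, and the answer to be right in every execution.

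This is the one-way \emph{set reconciliation} problem: the non-zero entries form two similar sets of key-value pairs. Since $u$ can be far larger than $n$, the strings are stored as lists of such pairs, and the running time is measured against $n$. Writing the output takes $\Omega(n)$ time, and for $k\le n\le u/2$ the message needs $\Omega(k\log(u\sigma/k))$ bits.

We first review the known solutions, taking $\sigma=2$ in this paragraph and the next. The characteristic polynomials of Minsky, Trachtenberg and Zippel~\cite{MTZ} and the BCH syndromes of Dodis, Ostrovsky, Reyzin and Smith~\cite{DORS} use $O(k\log u)$ bits and never fail. Fast polynomial arithmetic brings the cost of such algebraic sketches down to polylogarithmically many field operations per key; see \cite{BPS} and the comparison in \cite[Table~1]{KPW}. Given a suitable expander graph, the sketch of Cheraghchi and Ribeiro~\cite{CR} also never fails. It uses $O(k\log^2u)$ bits and polylogarithmic time per key.

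Linear time with $O(k\log u)$ bits is achieved by invertible Bloom lookup tables~\cite{GM}, which fail with some probability. Belazzougui, Kucherov and Walzer~\cite{BKW} showed how to trade this probability against time and space. Klausen, Pagh and Walzer~\cite{KPW} came within a factor $1+\epsilon$ of the optimal size, with constant time per key, when $k\le u^{1-\Omega(1)}$. Liu, Xu, Yang and Zhou~\cite{LXYZ} came within $O(k)$ bits of it for a wide range of parameters, with polylogarithmic time per key. All of these are Monte Carlo solutions.

The closest work to ours is that of Belazzougui~\cite{Bel}. His main theorem reduces the problem to systematic error correction on strings of length $\Theta(n)$ with symbols of $\Theta(\log\sigma+\log(u/n))$ bits. The reduction never fails and accepts lists in any order. It costs expected linear time for $A$ and worst-case linear time for $C$. With Reed--Solomon codes it gives $O(k\log(u\sigma))$ bits and $O(n\,\mathrm{polylog}(n)\log(u\sigma))$ time. Making the sender deterministic is left there as an open problem.

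Our first result (Theorem~\ref{thm:reduction}) solves that problem for lists sorted by position, and hence, by radix sorting, for all lists when $u\le n^{O(1)}$. The reduction becomes deterministic and remains linear. The length, the symbol size and the number of errors of the coding instances are those of~\cite{Bel} up to constant factors.

A linear-time protocol also needs a linear-time code. The codes of Spielman~\cite{Spi}, Guruswami and Indyk~\cite{GI}, and Roth and Skachek~\cite{RS} take linear time when the rate is fixed. Here the rate must tend to $1$ as $k/n$ tends to $0$, and the time per symbol must not grow. Our second result (Theorem~\ref{thm:code}) corrects $k$ errors among $N$ symbols of $\lambda$ bits, each fitting in $O(1)$ words, in deterministic $O(N)$ time for every $k$. It uses $O(k(\lambda+\min\{\log N,\log^2(N/k)\}))$ bits of redundancy, which are assumed to arrive intact, as they do in our problem.

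Combining the two results gives the main theorem (Theorem~\ref{thm:main}). For sorted lists, or for $u\le n^{O(1)}$, there is a deterministic protocol with $O(n)$ time for both players and a message of
\begin{equation}\label{eq:size}
O\big(k\,(\log\sigma+\log(u/n)+\min\{\log n,\log^2(n/k)\})\big)
\end{equation}
bits. For other inputs one can either sort first or let the sender be Las Vegas, with expected linear time. To our knowledge, no earlier protocol that never fails combined linear time with $O(k\log(u\sigma))$ bits for all $k$, even for sorted lists with $u$ and $\sigma$ polynomial in $n$. The bound~\eqref{eq:size} meets the lower bound in a larger range than $k\log(u\sigma)$ does, but not everywhere. The remaining gap is a factor of at most $O(\sqrt{\log n})$.

Both constructions shrink the input by a polylogarithmic factor while multiplying the number of differences by only a constant. A slower algorithm is then affordable on the small instance. For sets, we shrink by taking a sample that changes little when a key is inserted or deleted. For strings, we shrink by a sparse linear map built from an expander graph.

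\section{Preliminaries}

\subsection{Model and Notation}

We work on a word RAM with word size $w=\Omega(\log u+\log\sigma)$, where addition, subtraction, multiplication, shifts and bitwise operations take constant time. We write $[\alpha]=\{0,\dots,\alpha-1\}$, $\lg x=\log_2x$ and $\log x=\lceil\lg\max(x,2)\rceil$. The numbers $u$, $\sigma\ge2$ and $k$ are known to both players. We assume $1\le k\le n$, since for larger $k$ player $A$ may as well send $s$. A string is given as the list of pairs (position, value) of its non-zero entries. The list is \emph{sorted} if the positions increase.

Bits are numbered from $0$, starting at the least significant one. We let $\hgt(x,y)$ be the bit length of $x\oplus y$, with $\hgt(x,x)=0$. It can be computed in constant time using $O(1)$ constants that depend only on $w$~\cite{FW}. We assume no other precomputation: every graph, matrix and hash function is built within the stated time.

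\subsection{Tools}

\begin{definition}
A \emph{correction scheme} for length $N$, $k$ errors and $\lambda$-bit symbols consists of an encoder and a decoder. The encoder maps a string $x$ of $N$ symbols to a \emph{redundancy} of $r(N,k,2^\lambda)$ bits in time $t_e(N,k,2^\lambda)$. Given this redundancy and any string that differs from $x$ in at most $k$ positions, the decoder returns $x$ in time $t_d(N,k,2^\lambda)$.
\end{definition}

Every systematic code that corrects $k$ errors gives such a scheme.

We use three standard tools. The first applies the method of conditional expectations to the convolution hash family of~\cite{MNT}. Similar derandomizations appear in~\cite{Ram,HMP}.

\begin{lemma}\label{lem:hash}
Let $1\le\ell=O(w)$ and $0\le r\le2\ell$. There is a family of functions $f_\alpha:[2^\ell]\to[2^r]$, each described by a seed $\alpha$ of $3\ell$ bits and evaluated in $O(\ell^2)$ time, with the following property. Given a set of $m\ge1$ elements of $[2^\ell]$, one can find deterministically, in $O(m\ell^3)$ time, a seed under which at most $\binom m2 2^{-r}$ pairs of the set collide. The seed found depends only on the set, $\ell$ and $r$.
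\end{lemma}

\begin{proof}
Let bit $j$ of $f_\alpha(x)$ be $\sum_{i\in[\ell]}\alpha_{i+j}x_i\bmod2$. Consider $x\ne y$ whose highest differing bit is $d$. Bit $j$ of $f_\alpha(x)\oplus f_\alpha(y)$ equals $\alpha_{d+j}$ plus a sum of seed bits of smaller index.

Suppose that $\alpha_0,\dots,\alpha_{\tau-1}$ are fixed and the other bits are uniformly random. Let $\alpha'$ be the fixed part completed with zeros, and put $r_d=\min\{r,\max\{0,\tau-d\}\}$. If $f_{\alpha'}(x)$ and $f_{\alpha'}(y)$ agree on their first $r_d$ bits, the pair collides with probability $2^{r_d-r}$. Otherwise it cannot collide. For $\tau=0$, the expected number of collisions is thus $\binom m22^{-r}$.

To evaluate the conditional expectation, compute $f_{\alpha'}$ on the set. For each $d$, count the pairs that agree on the first $r_d$ hash bits and on all key bits above $d$. Subtract the number of those that also agree on key bit $d$. Each count needs one merge sort, which takes $O(m\log m)=O(m\ell)$ time. Hence $2^r$ times the conditional expectation, an integer of $O(\ell)$ bits, is obtained in $O(m\ell^2)$ time. Fix the seed bits in order, each time choosing the value with the smaller expectation, and $0$ in case of a tie.
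\end{proof}

The second tool is an interleaved Reed--Solomon code. We implement it by bit slicing, so that its running time does not depend on the number $\nu$ of interleaved copies.

\begin{lemma}\label{lem:rs}
Let $m,h,\mu,\nu$ be positive integers with $m+2h\le2^\mu$ and $\mu,\nu=O(w)$. There is a systematic code with $m$ information symbols and $2h$ check symbols, each of $\mu\nu$ bits, that corrects any $h$ symbol errors. Its encoder and decoder are deterministic and take $(m+h)\mu^{O(1)}$ time on every input.
\end{lemma}

\begin{proof}
For $\nu=1$, take the Reed--Solomon code of dimension $m$ and length $m+2h$ over $\mathbb F_{2^\mu}$. The field is constructed deterministically in $\mu^{O(1)}$ steps~\cite{Sho}. Encoding and decoding reduce to interpolation, multipoint evaluation, division and the extended Euclidean algorithm~\cite{Jus,Gao}. With fast polynomial arithmetic~\cite{Sch,GG}, these take $T=(m+h)\mu^{O(1)}$ steps on a multitape Turing machine. If there are too many errors, the decoder stops within the same bound and returns some string of the right length.

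By the oblivious simulation of Pippenger and Fischer~\cite{PF}, $T$ steps of such a machine can be unrolled into a Boolean circuit of $O(T\log T)$ gates, in $T\log^{O(1)}T$ time. For general $\nu$, cut each symbol into $\mu$ strings of $\nu$ bits. Evaluate the circuit with a $\nu$-bit string on every wire, using $O(1)$ bitwise operations per gate. This encodes or decodes $\nu$ independent codewords, and $h$ symbol errors cause at most $h$ errors in each of them.
\end{proof}

\begin{lemma}\label{lem:graph}
For every integer $j\ge1$ and every power of four $M$, there is an undirected multigraph on $M$ vertices, regular of degree $d=2^{18j}$, whose normalized adjacency matrix has norm at most $2^{-j}$ on the vectors orthogonal to the all-ones vector. Its adjacency lists can be built in $O(Md)$ time.
\end{lemma}

\begin{proof}
The Margulis--Gabber--Galil graph on $\mathbb Z_{\sqrt M}\times\mathbb Z_{\sqrt M}$ is $8$-regular, and its edges are given by fixed affine maps. Its nontrivial eigenvalues are at most $5\sqrt2$ in absolute value~\cite[Section~8]{HLW}. Take its $6j$-th power and use $(5\sqrt2/8)^6<1/2$. Building the powers one after another takes a geometric sum of times, which is $O(Md)$.
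\end{proof}

\section{The deterministic reduction}\label{sec:reduction}

Throughout this section the two lists are sorted. Put $b=\log u+\log\sigma$, and represent a pair $(p,v)$ by the $b$-bit \emph{key} $p\cdot2^{\log\sigma}+v$. The strings $s$ and $t$ become sorted sets $X$ and $Y$ of keys, with
\[
|X|=n,\qquad |Y|\le2n,\qquad |X\sd Y|\le2k .
\]
Let $\ell=b-\lfloor\lg n\rfloor$. Then $\ell\ge1$ and $\ell=\Theta(\log\sigma+\log(u/n))$. A \emph{node} of height $h$, where $0\le h\le\ell$, is an interval $[i2^h,(i+1)2^h)\subseteq[2^b]$. The nodes of height $\ell$ are called \emph{buckets}, and there are at most $n$ of them. A key is determined by its bucket and by its $\ell$ lowest bits, which we call its \emph{suffix}.

We keep the framework of~\cite{Bel}. Player $A$ builds a constant number of tables and sends a redundancy for each. Player $C$ treats the tables one at a time. He guesses a table from his own keys and the tables already recovered, and then corrects his guess. In~\cite{Bel} the tables form a two-level hash table~\cite{FKS} on all the keys. Lemma~\ref{lem:hash} would make that construction deterministic, but at a cost of $O(\ell^3)$ per key. We therefore hash only a small sample. The other keys are located through the sample, without hashing.

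\subsection{Samples, groups and shapes}

Fix an integer $L\ge2$, and let $P$ be a set of keys. A node is \emph{heavy} if it contains at least $L$ keys of $P$. The \emph{sample} $\Pi(P)$ is the set of left endpoints of the inclusion-minimal heavy nodes. It need not be a subset of $P$.

\begin{lemma}\label{lem:sample}
For all sets $P,Q\subseteq[2^b]$:
\begin{enumerate}
\item $|\Pi(P)|\le|P|/L$;
\item a node disjoint from $\Pi(P)$ contains fewer than $L$ keys of $P$;
\item $|\Pi(P)\sd\Pi(Q)|\le2|P\sd Q|$;
\item if $P$ is sorted, then $\Pi(P)$ can be computed in sorted order in $O(n+|P|)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
Two nodes are either nested or disjoint, so the minimal heavy nodes are pairwise disjoint. This gives the first claim. Every heavy node contains a minimal one, which gives the second.

For the third claim it suffices to insert one key $x$. Heavy nodes stay heavy, and every node that becomes heavy contains $x$. A node that becomes minimal heavy was not heavy before, so it contains $x$. By disjointness there is at most one such node. A node that stops being minimal heavy contains a newly heavy node, so it too contains $x$. Again there is at most one.

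For the last claim, build the compacted binary trie of each bucket. It is the Cartesian tree of the values $\hgt$ of consecutive keys, and takes linear time to build. As $L\ge2$, both halves of a minimal heavy node contain keys. The minimal heavy nodes are therefore the branching nodes that have at least $L$ leaves and whose two children each have fewer than $L$. One traversal lists them in order.
\end{proof}

The sample splits $P$ into small groups. Let $a_0<a_1<\cdots$ consist of the elements of $\Pi(P)$, the left endpoints of all buckets, and $2^b$. We call these numbers \emph{anchors}. For a key $x$ with $a_i\le x<a_{i+1}$, put $h_1=\hgt(a_i,x)$ and $h_2=\hgt(x,a_{i+1})$, and define
\[
\mathrm{label}(x)=
\begin{cases}
h_1&\text{if }h_1\le h_2,\\
2\ell-h_2&\text{otherwise.}
\end{cases}
\]
The \emph{group} of $x$ is the pair $(i,\mathrm{label}(x))$. It depends on $P$ only through $\Pi(P)$.

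\begin{lemma}\label{lem:group}
Labels belong to $[2\ell]$. The group of $x$ is lexicographically nondecreasing in $x$. Each group lies within one bucket and contains fewer than $L$ keys of $P$.
\end{lemma}

\begin{proof}
The interval $[a_i,a_{i+1})$ lies in one bucket, so $h_1\le\ell$. Also $h_2\ge1$. Thus the label is at most $\ell$ in the first case, and is between $\ell+1$ and $2\ell-1$ in the second. As $x$ increases through the interval, $h_1$ does not decrease and $h_2$ does not increase. Hence the label does not decrease.

Only $x=a_i$ has label $0$. Consider any other group, and let $h=\min\{h_1,h_2\}\ge1$, which is determined by the label. The keys of the group agree with one fixed anchor on all bits from $h$ upwards, and differ from it on bit $h-1$. They therefore lie in a single node of height $h-1$. This node contains neither $a_i$ nor $a_{i+1}$, because $h_1,h_2\ge h$. It is an interval that meets $(a_i,a_{i+1})$, so it contains no anchor. Now apply Lemma~\ref{lem:sample}(2).
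\end{proof}

The \emph{shape} of a set $\{x_1<\dots<x_m\}$ consists of $m$ and the sequence $\hgt(x_1,x_2),\dots,\hgt(x_{m-1},x_m)$. The next lemma is the familiar blind search in a Patricia trie~\cite{Mor,FG}.

\begin{lemma}\label{lem:shape}
A shape determines a map $\phi:[2^b]\to\{1,\dots,m\}$ such that $\phi(x_q)=q$ for every set $\{x_1<\dots<x_m\}$ of that shape and every $q$. After $O(m^2)$ preprocessing time, $\phi$ can be evaluated in $O(m)$ time.
\end{lemma}

\begin{proof}
Consider a range of ranks $i<j$, and let $h$ be the maximum of $\hgt(x_q,x_{q+1})$ over $i\le q<j$. The keys $x_i,\dots,x_j$ agree on all bits from $h$ upwards. Bit $h-1$ therefore changes exactly once along the range, from $0$ to $1$, at the unique $q$ attaining the maximum. To compute $\phi(x)$, start with the whole range. Continue in $i,\dots,q$ or in $q+1,\dots,j$ according to bit $h-1$ of $x$, until one rank remains. This decision tree depends only on the shape, has depth less than $m$, and can be built in $O(m^2)$ time.
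\end{proof}

\subsection{Sender protocol}

Let
\[
L=\max\Big\{2,\Big\lfloor\sqrt{\min\{\ell,n/k\}}\Big\rfloor\Big\}.
\]
Since $L^2\ge L+1$, we have
\begin{equation}\label{eq:L}
L^4\ge\min\{\ell,n/k\},\qquad kL^2\le4n,\qquad L\log\ell=O(\ell).
\end{equation}
Player $A$ computes $P_0=X$ and $P_{j+1}=\Pi(P_j)$ for $j=0,\dots,11$. He then describes $P_{12},P_{11},\dots,P_0$, in this order, by a sequence of tables.

Except in Case~1 below, a table for $P_j$ is defined by a \emph{routing} and a \emph{rule}. The routing is a partial map from keys to entries. Both the routing and the length of the table are determined by the earlier tables. The rule computes an entry from the set of keys routed to it, and gives a blank for the empty set.

\paragraph{The set $P_{12}$, Case 1: $\ell>n/k$.}
By~\eqref{eq:L} and Lemma~\ref{lem:sample}(1), $|P_{12}|\le k$. One table holds the number of keys of $P_{12}$ in each bucket. A second table lists their suffixes in the order of the keys.

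\paragraph{The set $P_{12}$, Case 2: $\ell\le n/k$.}
Now $|P_{12}|\le n/\ell^3$. We use three tables. All hash functions are applied to suffixes.
\begin{itemize}
\item $T_1$ has one entry per bucket, and a key is routed to its bucket. For a set of $m\ge1$ keys, the rule records $m$ and the seed given by Lemma~\ref{lem:hash} with $r=\lceil\lg m\rceil$.
\item $T_2$ has a segment of $2^r$ entries for each non-blank entry of $T_1$. A key is routed within the segment by the recorded hash function. For a set of $m'\ge1$ keys, the rule records $m'$ and the seed given by Lemma~\ref{lem:hash} with $r'=\lceil2\lg m'\rceil$.
\item $T_3$ has a segment of $2^{r'}$ entries for each non-blank entry of $T_2$, and keys are again routed by the recorded function. The rule records the suffix of the smallest key.
\end{itemize}
In a bucket with $m$ keys, at most $(m-1)/2$ pairs collide at the first level. Hence $\sum(m')^2<2m$ over that bucket, and $T_3$ has at most $4|P_{12}|$ entries. At the second level the number of colliding pairs is less than $1$. So $T_3$ holds the suffix of every key of $P_{12}$.

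\paragraph{The sets $P_j$ for $j=11,\dots,0$.}
The earlier tables determine $P_{j+1}=\Pi(P_j)$, and hence the anchors and groups for $P_j$. We use three tables.
\begin{itemize}
\item $U_1$ has one entry per interval $[a_i,a_{i+1})$, and a key is routed to its interval. The rule records, as a mask of $2\ell$ bits, the labels that occur.
\item $U_2$ has one entry for each group listed in $U_1$, in lexicographic order, and a key is routed to its group. The rule records the shape of the set if it has fewer than $L$ keys, and a special symbol otherwise. By Lemma~\ref{lem:group}, the special symbol does not occur in the table of player $A$.
\item $U_3$ has a segment of $m$ entries for each entry of $U_2$ that holds a shape of size $m$. A key $x$ of that group is routed to entry $\phi(x)$ of the segment, where $\phi$ is given by Lemma~\ref{lem:shape}. The rule records the suffix of the smallest key.
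\end{itemize}
By Lemmas~\ref{lem:group} and~\ref{lem:shape}, $U_3$ is just the list of suffixes of $P_j$ in the order of the keys. Player $A$ thus never evaluates $\phi$.

There are at most $39$ tables, each with at most $4n$ entries. An entry has $O(\ell)$ bits; for shapes this follows from~\eqref{eq:L}. Fix a sufficiently large integer constant $c\ge2^{13}$. Player $A$ pads every table to $cn$ entries of $c\ell$ bits. He sends $n$ and, for each table, a redundancy for $ck$ errors.

\subsection{Receiver protocol}

Player $C$ computes $Q_0=Y$ and $Q_{j+1}=\Pi(Q_j)$ for $j=0,\dots,11$. He then recovers the tables in the order in which they were defined.

For the two tables of Case~1, his guess consists of zeros. For any other table describing $P_j$, he knows the length and the routing from the tables already recovered. He routes the keys of $Q_j$ and drops those on which the routing is undefined. Applying the rule to every entry gives his guess. In both cases he pads the guess and corrects it with the received redundancy.

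Once the tables for $P_j$ are corrected, he knows the bucket and the suffix of every key of $P_j$. The keys come out sorted, except in Case~2, where he merge sorts each bucket. At the end he has $P_0=X$, and so he has $s$.

One shortcut is needed for $U_3$. Suppose that his keys in a group have the shape recorded in the corrected table $U_2$. By Lemma~\ref{lem:shape}, $\phi$ then maps each of these keys to its rank among them, so he writes their suffixes in order. He builds and evaluates $\phi$ only in the other groups.

\subsection{Analysis}

By Lemma~\ref{lem:sample}(3),
\[
|P_j\sd Q_j|\le2^{j+1}k\le ck\qquad(0\le j\le12).
\]
Assume inductively that all earlier tables have been recovered. The two players then use the same routing and the same rule for the next table. An entry of the guess can be wrong only if some key of $P_j\sd Q_j$ is routed to it. Each key is routed to at most one entry, so at most $ck$ entries are wrong. In Case~1 each table has at most $k$ non-zero entries, so the same bound holds. Every correction therefore succeeds.

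We now bound the time spent outside the correction scheme. The samples take $O(n)$ time by Lemma~\ref{lem:sample}(4). The starting points of all segments are prefix sums and take $O(n)$ time. Case~1 is clearly linear. In Case~2, finding the seeds, routing the keys and sorting the buckets take
\[
O\big(n+(|P_{12}|+|Q_{12}|)\,\ell^3\big)=O(n)
\]
time, because $|P_{12}|+|Q_{12}|\le3n/L^{12}\le3n/\ell^3$.

Consider next a level $j\le11$. Merging a sorted set with the anchors gives the groups of all its keys in $O(n)$ time. The groups listed in $U_1$ are enumerated in constant time each, by repeatedly extracting the highest set bit of a mask. By Lemma~\ref{lem:group}, a second merge routes the keys into $U_2$. A shape occupies $O(1)$ words and is computed in time linear in the size of its set.

It remains to count the evaluations of $\phi$ by player $C$. They occur only in groups that contain a key of $P_j\sd Q_j$. There are at most $ck$ such groups. Each contains at most $L-1$ keys of $P_j$, so together they contain at most $(L-1)ck+ck=Lck$ keys of $Q_j$. By Lemma~\ref{lem:shape}, the preprocessing and the evaluations cost $O(kL^2)$, which is $O(n)$ by~\eqref{eq:L}. We have proved the following.

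\begin{theorem}\label{thm:reduction}
There is an absolute constant $c$ such that the following holds, with $\ell=\Theta(\log\sigma+\log(u/n))$ as above. Given any deterministic correction scheme, one-way set reconciliation on sorted lists has a deterministic protocol that transmits $O(\log u+r(cn,ck,2^{c\ell}))$ bits. The sender takes $O(n+t_e(cn,ck,2^{c\ell}))$ time and the receiver takes $O(n+t_d(cn,ck,2^{c\ell}))$ time.
\end{theorem}

\section{Error correction in linear time}\label{sec:code}

We now construct a scheme for which the terms $t_e$ and $t_d$ in Theorem~\ref{thm:reduction} are linear as well.

\begin{theorem}\label{thm:code}
Let $1\le k\le N$ and $\lambda\ge1$, with $\lambda+\log N=O(w)$. There is a deterministic correction scheme for length $N$, $k$ errors and $\lambda$-bit symbols, with redundancy
\[
O\big(k\,(\lambda+\min\{\log N,\log^2(N/k)\})\big),
\]
whose encoder and decoder take $O(N)$ time. The hidden constants do not depend on $N$, $k$ or $\lambda$.
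\end{theorem}

Write $R=N/k$. We first reach this redundancy in $O(N\log^{O(1)}R)$ time. We then show how to shorten a string by a factor $\log^{\Omega(1)}R$ in linear time. As in Spielman's codes~\cite{Spi}, the short string consists of check symbols and is itself protected recursively.

Both steps are instances of one Tanner-type construction~\cite{Tan}, decoded iteratively as in~\cite{SS,Zem}. The first spreads encoded pieces of symbols along an expander, in the spirit of~\cite{AEL}. The second places a small object found by exhaustive search on a spectral expander, as in the constructions of lossless expanders in~\cite{CRVW,Gol,CRT}. We let the size of that object grow with $R$ while its degree stays constant.

\subsection{Blocks and iterative decoding}\label{sec:blocks}

The construction has three parameters: an integer $j\ge1$, a positive multiple $D$ of $4$, and a positive integer $K$. Put $\rho=2^{-j}$, $d=2^{18j}$ and $\Delta=d^{D-1}$, and assume that $\Delta\le N$. Let $M$ be the least power of four with $M\Delta\ge N$, so that $M\Delta<4N$. Pad the strings with zeros to length $M\Delta$.

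Take the graph of Lemma~\ref{lem:graph}. Identify the positions with its walks $(v_1,\dots,v_D)$, each specified by a start vertex and $D-1$ edge numbers. The \emph{block} $(i,v)$ is the set of walks with $v_i=v$. By regularity, each of the $DM$ blocks has $\Delta$ positions. Each position lies in $D$ blocks. The incidence lists between positions and blocks, with cross pointers, are built in $O(DN)$ time. We will choose the parameters so that
\begin{equation}\label{eq:cond}
k\le\rho KM\qquad\text{and}\qquad\frac\Delta K\,2^D(2\rho)^{D/4}\le\frac12 .
\end{equation}
The next lemma is a form of the standard estimate for walks on expanders (see~\cite[Section~3]{HLW}).

\begin{lemma}\label{lem:walk}
Assume~\eqref{eq:cond}, and let $E$ be a set of at most $k$ positions. Call a block \emph{overloaded} if it contains more than $K$ elements of $E$. Then at most $|E|/2$ positions lie in more than $D/4$ overloaded blocks.
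\end{lemma}

\begin{proof}
Let $H_i$ be the set of vertices $v$ such that $(i,v)$ is overloaded. For fixed $i$ the blocks partition the positions, so $|H_i|\le|E|/K\le\rho M$. Let $W$ be the normalized adjacency matrix, and let $B_i$ be the coordinate projection onto $H_i$. For $g\ge1$, the matrix $W^g$ is the matrix with all entries $1/M$ plus a matrix of norm at most $\rho$. Hence
\[
\|B_iW^gB_{i'}\|\le\sqrt{|H_i||H_{i'}|}/M+\rho\le2\rho .
\]
Put $e=D/4$ and fix indices $i_0<\dots<i_e$. The number of walks with $v_{i_q}\in H_{i_q}$ for all $q$ is
\[
\Delta\cdot\mathbf 1^{\top}B_{i_0}W^{i_1-i_0}B_{i_1}\cdots W^{i_e-i_{e-1}}B_{i_e}\mathbf 1
\;\le\;\Delta\,\frac{|E|}K\,(2\rho)^{e}.
\]
Sum over the at most $2^D$ choices of indices, and apply~\eqref{eq:cond}.
\end{proof}

We use two local codes. A \emph{symbol code} expands a symbol into $D$ \emph{pieces}, and recovers it when at most $D/4$ pieces are wrong. The \emph{content} of block $(i,v)$ is the sequence of the $i$-th pieces of the symbols at its positions. A \emph{block code} is a correction scheme for $K$ errors in such a content. We call its redundancy the \emph{check} of the block. The encoder of a string $x$ outputs the checks of all blocks.

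The decoder maintains a current string, which is initially its input $y$. A block is \emph{dirty} if the check of its current content differs from the received check. The decoder first encodes $y$ to find the dirty blocks. While a dirty block exists, it performs the following round.
\begin{enumerate}
\item Each dirty block proposes the content returned by the block decoder. Every other block implicitly proposes its current content.
\item At each position that lies in a dirty block, the symbol is replaced by the result of decoding its $D$ proposed pieces.
\item The contents and checks of the blocks containing a changed position are recomputed, and the list of dirty blocks is updated.
\end{enumerate}
Let $T$ bound the time to encode or decode one block together with the $\Delta$ symbols at its positions, on any input. A local decoder that faces too many errors may return any string of the right length.

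\begin{lemma}\label{lem:decode}
Assume~\eqref{eq:cond}. If $y$ differs from $x$ in at most $k$ positions, the decoder ends with $x$. The rounds take total time
\[
O\Big(DT\sum_{i\ge0}\min\{M,k2^{-i}\}\Big).
\]
\end{lemma}

\begin{proof}
Let $E$ be the set of wrong positions at the start of a round, with $|E|\le k$. A block that is not overloaded proposes its true content. For a dirty block this is the guarantee of the block code. For any other block, the current and true contents have the same check and differ in at most $K$ pieces, so the same guarantee forces them to be equal.

Consider a position that lies in at most $D/4$ overloaded blocks. At most $D/4$ of its proposed pieces are wrong. If it lies in a dirty block, step~2 gives it the right symbol. Otherwise its proposed pieces are the encoding of its current symbol, which must therefore be right already. By Lemma~\ref{lem:walk}, at most $|E|/2$ positions are wrong after the round. If no block is dirty, a round would change nothing, so the same argument gives $E=\emptyset$.

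A round starts with at most $D|E|$ dirty blocks. A changed position is wrong before or after the round, so at most $2|E|$ positions change. The round thus processes $O(D\min\{M,|E|\})$ blocks, in $O(T)$ time each. Finally, $|E|\le k2^{-i}$ after $i$ rounds.
\end{proof}

\subsection{A scheme with polylogarithmic overhead}

\begin{lemma}\label{lem:slow}
There is an integer constant $c_0\ge1$ such that the redundancy of Theorem~\ref{thm:code} is achieved with deterministic encoding and decoding time $O(N\log^{c_0}R)$.
\end{lemma}

\begin{proof}
If $R<2^{10}$, send the whole string. Otherwise let $g=\lfloor\lg R\rfloor-9$ and $j=9$, and let $D$ be the least multiple of $4$ greater than $g$. Then $D$ and $\lg\Delta=162(D-1)$ are both $\Theta(\log R)$.

Suppose first that $\Delta>N$ or $\log N\le\log^2R$. In either case $\log N=O(\log^2R)$. Apply Lemma~\ref{lem:rs} to the whole string, with $m=N$, $h=k$, $\mu=\log(3N)$, and a power of two $\nu=O(1+\lambda/\mu)$ such that $\mu\nu\ge\lambda$. The redundancy is $O(k(\lambda+\log N))$ and the time is $N\mu^{O(1)}$. Both are within the claimed bounds.

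In the remaining case, use the construction of Section~\ref{sec:blocks} with $K=\Delta/2^g$. Condition~\eqref{eq:cond} holds, since
\[
\rho KM=\frac{M\Delta}{2^{g+9}}\ge\frac NR=k,
\qquad
\frac\Delta K\,2^D(2\rho)^{D/4}=2^{g-D}\le\frac12 .
\]
Let $\mu=\lg\Delta+2$. Choose a power of two $\nu=O(1+\lambda/(\mu D))$ with $\mu\nu D/2\ge\lambda$. Pieces have $\mu\nu$ bits, and a symbol is padded and cut into $D/2$ of them. The symbol code is that of Lemma~\ref{lem:rs} with $m=D/2$ and $h=D/4$. The block code is that of Lemma~\ref{lem:rs} with $m=\Delta$ and $h=K$.

We have $MK<4N/2^g\le2^{12}k$. The redundancy is therefore
\[
DM\cdot2K\cdot\mu\nu=O(kD\mu\nu)=O\big(k(\lambda+\log^2R)\big).
\]
We can take $T=\Delta\log^{O(1)}R$, so encoding takes $O(DMT)=N\log^{O(1)}R$ time. Since $k\le M\Delta$, the sum in Lemma~\ref{lem:decode} is $O(M\log\Delta)$. Decoding thus takes $N\log^{O(1)}R$ time too.
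\end{proof}

\subsection{Shortening the string}

\begin{lemma}\label{lem:short}
Let $z\ge2^{16}$ be a power of two with $2^{z^{324}}\le N/k$. There is a map $\Phi$ from strings of $N$ symbols to strings of $\lceil16N/z\rceil$ symbols, all of $\lambda$ bits, such that:
\begin{enumerate}
\item changing one symbol of $x$ changes at most $1304$ symbols of $\Phi(x)$;
\item $\Phi(x)$ is computed in deterministic $O(N)$ time;
\item $x$ is computed in deterministic $O(N)$ time from $\Phi(x)$ and any string that differs from $x$ in at most $k$ positions.
\end{enumerate}
The hidden constants do not depend on $z$.
\end{lemma}

\begin{proof}
Use the construction of Section~\ref{sec:blocks} with $D=4$, $j=3\lg z$ and $K=64z^{159}$. Then $\rho=z^{-3}$ and $\Delta=z^{162}$, and the hypothesis says that $2^{\Delta^2}\le N/k$. In particular $\Delta\le N$. Condition~\eqref{eq:cond} holds, since
\[
\rho KM=\frac{64M\Delta}{z^6}\ge\frac N{z^6}\ge k,
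\qquad
\frac\Delta K\cdot2^4\cdot2\rho=\frac12 .
\]
The symbol code repeats the symbol four times, and corrects one wrong piece by majority.

For the block code we need a binary matrix $F$ with $m=z^{161}$ rows and $\Delta$ columns. Each column must have at most $326$ ones, and any $2K$ columns must be linearly independent over $\mathbb F_2$. To see that $F$ exists, let each column be the sum of $326$ independent, uniformly random unit vectors. Fix $e$ columns, where $1\le e\le2K$. They sum to zero only if their $326e$ unit vectors can be matched into equal pairs. There are at most $(326e)^{163e}$ matchings, and each consists of equal pairs with probability $m^{-163e}$. Moreover
\[
\frac{326e}m\le\frac{326\cdot128}{z^2}\le\frac1z .
\]
So the probability that some nonempty set of at most $2K$ columns sums to zero is at most
\[
\sum_{e\ge1}\Delta^ez^{-163e}=\sum_{e\ge1}z^{-e}<1 .
\]
The encoder and the decoder both find the first suitable matrix by exhaustive search. There are $m^{326\Delta}$ candidates, and each is tested in $2^\Delta\Delta^{O(1)}$ time. The search takes $2^{O(\Delta\log\Delta)}=O(2^{\Delta^2})=O(N)$ time.

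The check of a block is the product of $F$ with its content, where symbols are added by exclusive or. It consists of $m$ symbols and is computed in $O(\Delta)$ time. To decode a block, add the received check to the current check. Then try every set of $K$ columns, looking by Gaussian elimination for an error vector supported on that set. The right-hand sides are $\lambda$-bit strings, so an operation on them takes constant time. The independence of any $2K$ columns, applied to each of the $\lambda$ bit positions, shows that there is at most one error vector with at most $K$ non-zero symbols. Hence we can take $T=2^\Delta\Delta^{O(1)}=O(N/k)$.

Let $\Phi(x)$ be the concatenation of all checks, padded with zeros. The checks have $4Mm=4M\Delta/z<16N/z$ symbols in total. A position lies in four blocks and affects at most $326$ symbols in each, which proves the first claim. Encoding takes $O(M\Delta)=O(N)$ time. By Lemma~\ref{lem:decode}, decoding is correct and takes $O(N+Tk)=O(N)$ time.
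\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
Let $J=324c_0$, and let $R_0$ be a sufficiently large constant. If $R<R_0$, Lemma~\ref{lem:slow} already gives linear time. Otherwise let $z$ be the largest power of two with $2^{z^{324}}\le\sqrt R$. Then $2^{16}\le z\le\lg R$ and $\log R=O(z^{324})$. Define
\[
N_0=N,\quad k_0=k,\qquad N_{i+1}=\lceil16N_i/z\rceil,\quad k_{i+1}=1304k_i .
\]
For $i\le J$ we have $N_i/k_i\ge R/(82z)^J\ge\sqrt R$, because $J$ is a constant and $R\ge R_0$. So Lemma~\ref{lem:short} applies to each pair $(N_i,k_i)$ and gives a map $\Phi_i$. As $N_i\ge\sqrt R\ge z$, we also have $N_{i+1}\le17N_i/z$. It follows that
\[
N_J=O(N/z^J)=O(N/\log^{c_0}R),\qquad N_J\le N,\qquad N_J/k_J\le R .
\]

The encoder computes $x_0=x$ and $x_{i+1}=\Phi_i(x_i)$ for $i<J$. It outputs only the redundancy of $x_J$ for $k_J$ errors, given by Lemma~\ref{lem:slow}. Since $k_J=O(k)$, this redundancy has the claimed size.

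The decoder computes $y_0=y$ and $y_{i+1}=\Phi_i(y_i)$ for $i<J$. By Lemma~\ref{lem:short}(1), $y_i$ differs from $x_i$ in at most $k_i$ positions. The decoder recovers $x_J$ from $y_J$ and the redundancy. Then, for $i=J-1,\dots,0$, it recovers $x_i$ from $x_{i+1}$ and $y_i$ by Lemma~\ref{lem:short}(3).

Each of the $J$ shortening steps takes $O(N)$ time in each direction. The use of Lemma~\ref{lem:slow} takes $O(N_J\log^{c_0}R)=O(N)$ time.
\end{proof}

\subsection{The resulting protocol}

Theorems~\ref{thm:reduction} and~\ref{thm:code} together give our main result.

\begin{theorem}\label{thm:main}
Let $1\le k\le n\le u$ and $\sigma\ge2$. On a word RAM with $w=\Omega(\log u+\log\sigma)$, one-way set reconciliation can be solved with certainty using a message of
\[
O\big(k\,(\log\sigma+\log(u/n)+\min\{\log n,\log^2(n/k)\})\big)
\]
bits, within each of the following time bounds.
\begin{enumerate}
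\item If the lists are sorted, or if $u\le n^{O(1)}$: deterministic $O(n)$ time for both players.
\item For lists in any order: deterministic $O(n\log\log n)$ time for both players.
\item For lists in any order: expected $O(n)$ time for the sender, and deterministic $O(n)$ time for the receiver.
\end{enumerate}
\end{theorem}

\begin{proof}
For sorted lists, use the scheme of Theorem~\ref{thm:code} in Theorem~\ref{thm:reduction}. The additive term $O(\log u)=O(\log(u/n)+\log n)$ is absorbed, because $\log n=O(k\log(n/k))$. If $u\le n^{O(1)}$, the players first radix sort their lists in $O(n)$ time. For the second claim they use Han's deterministic $O(n\log\log n)$ sorting algorithm~\cite{Han}.

For the third claim we may assume that $u>4n^2$. Then $\log u=O(\log(u/n))$, so we are allowed $O(k\log(u\sigma))$ bits. If $2k>n$, player $A$ sends his list. Otherwise let $r=\lceil\lg(2n^2)\rceil$. For a random odd $\alpha\in[2^{\log u}]$, let $f(p)$ be the $r$ highest of the $\log u$ bits of $\alpha p\bmod2^{\log u}$. Two distinct positions collide with probability at most $2^{1-r}$~\cite{DHKP}. So $f$ is injective on the non-zero positions of $s$ with probability at least $1/2$. Player $A$ tests this by radix sorting, repeats until he succeeds, and sends $n$ and $\alpha$.

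Each player now forms a string of length $2^r$ over $[2^b]$. Its entry $i$ is the smallest of his keys whose position is mapped to $i$ by $f$, or $0$ if there is none. Keys are non-zero, so the non-zero entries of the string of player $A$ are exactly the $n$ keys of $X$. The two new strings differ in at most $|X\sd Y|\le2k\le n$ positions. Their sorted lists are obtained by radix sorting in $O(n)$ time. The first claim now lets player $C$ recover $X$ from $O(k(b+r))=O(k\log(u\sigma))$ bits.
\end{proof}

We compare the message size with the usual counting bound. Assume that $n\le u/2$, and fix a string $t$ with $n-k$ non-zero entries. Filling $k$ of its zero positions gives
\[
\binom{u-n+k}{k}(\sigma-1)^k\ge\Big(\big(1+\tfrac u{2k}\big)(\sigma-1)\Big)^k
\]
possible strings $s$, and no two of them can share a message. So $\Omega(k\log(u\sigma/k))$ bits are necessary.

Theorem~\ref{thm:main} matches this bound whenever $\min\{\log n,\log^2(n/k)\}=O(\log(u\sigma/k))$. This includes the range $k\le(u\sigma)^{1-\Omega(1)}$, in which the Reed--Solomon protocol of~\cite{Bel} has optimal size. It also includes cases where that protocol does not, such as $k=n/\mathrm{polylog}(n)$ with $u\sigma=n2^{\Theta(\sqrt{\log n})}$. In general the bound is exceeded by a factor of at most
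\[
O\Big(\min\Big\{\frac{\log n}{\log(n/k)},\ \log(n/k)\Big\}\Big)=O\big(\sqrt{\log n}\big).
\]

\section{Concluding remarks}

We have not obtained the optimal message size for all parameters. The loss lies entirely in Lemma~\ref{lem:slow}, where a symbol is spread over $\Theta(\log R)$ pieces of $\Omega(\log R)$ bits each. A deterministic correction scheme with redundancy $O(k(\lambda+\log R))$ and time $O(N\log^{O(1)}R)$ would close the gap, since the proof of Theorem~\ref{thm:code} would make its time linear.

For unsorted lists over a superpolynomial universe, our deterministic protocol is linear apart from one integer sort on each side. We do not know whether this sort can be avoided without randomness.

Finally, the constants in Section~\ref{sec:code} are enormous, and that construction is of theoretical interest only. Unlike the sketches of~\cite{DORS,GM,KPW,LXYZ}, our message is not a linear function of $s$, and we make no claim about maintaining it under updates.

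\end{document}
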